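# A Short Proof of the Maranas–Floudas Envelope Theorem for Products of Univariate Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maranas and Floudas proved that their convex underestimator of a product $f(x)g(y)$ on a rectangle is the convex envelope, provided that $f,g$ are monotone and the product is concave along the four edges. This theorem is derived here from a sign symmetry and one three-point convexity inequality. Nothing beyond the definition of the envelope is used, and smoothness is not required. Concavity can be weakened to the requirement that each edge restriction lie on or above its chord. For continuous, strictly monotone factors this weaker requirement is also shown to be necessary. Short self-contained proofs are also given for two other results of the same paper: the finite localization of all solutions of a constrained system in a box, given relaxations that tighten on small rectangles and are solved exactly, and the convexity test for generalized monomials on the positive orthant.

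**Keywords:** Global optimization, convex envelopes, products of univariate functions, all solutions

## 1. Introduction

To enclose every solution of a nonlinear system by branch and bound, one needs convex lower bounds for its nonconvex terms. The method of Maranas and Floudas [7] supplies such a bound for products of univariate functions, in the form of McCormick's product rule [8]. Their Theorem 2 states that, under monotonicity and concavity assumptions, no better convex bound exists. It is taken here as the main theorem of [7]. The routes to it that we know are of three kinds: (i) matching planes to vertices; (ii) the theory of vertex polyhedral envelopes; and (iii) reduction to the bilinear term.

The first route is that of [7], which extends the treatment of $xy$ by Al-Khayyal and Falk [1]. Four univariate envelopes are computed and assembled into two planes, and four monotonicity patterns are distinguished. For one pattern, six vertex identities are checked and maximality is proved by contradiction on a triangle. The other triangle and the other patterns are treated by analogy.

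The second route uses results of Rikun [11], Tardella [13] and Meyer and Floudas [9], by which the envelope of an edge-concave function is determined by its vertex values. The facets can then be obtained as in Tawarmalani, Richard and Xiong [14]. This route reaches many other functions, but it rests on general structure theorems, and the facets must still be identified with the bound of [7].

The third route starts from the convex hull of the graph of $xy$, for which Gupte et al. [4, Example 1] give a geometric proof by the method of Zuckerberg [17]. A further argument must then transfer the result to nonlinear factors. Recent work of Zhu, He and Tawarmalani [16] treats arbitrary factors through polyhedral approximations of their graphs, again relying on a vertex generation theorem.

The proof given here keeps the one geometric idea of [1], [7], namely writing a point as an average of three corners. The simplification comes from noticing that the bound consists of a single expression evaluated at $(f,g)$ and at $(-f,-g)$, and from labeling corners by the values of the factors. One three-line calculation then gives the theorem. No envelope or plane is computed, no monotonicity patterns arise, and neither the bilinear case nor a structure theorem is invoked. The calculation also exposes weaker hypotheses, which Section 3.1 shows to be sharp for continuous, strictly monotone factors.

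Section 4 proves the convergence guarantee announced in the abstract of [7], and Appendix A proves its Theorem 7. The next section fixes the setting.

## 2. Problem Description

Let $B_0\subset\mathbb R^N$ be a compact rectangle with nonempty interior. The system to be solved is

$$
h_j(\mathbf x)=0,\qquad q_k(\mathbf x)\le 0,\qquad \mathbf x\in C\cap B_0. \tag{S}
$$

The indices $j,k$ range over finite sets, and $C$ is the set defined by the linear equalities and convex inequalities, which need no relaxation. A point of $C\cap B_0$ is an *$\epsilon$-solution* if all $|h_j|$ and $q_k$ are at most $\epsilon$ there. Listing the functions $\pm h_j$ as $p_i$, the solutions of **(S)** correspond to the feasible points with $s=0$ of

$$
\min_{s\ge0,\ \mathbf x\in C\cap B_0} s\quad\text{subject to}\quad p_i(\mathbf x)\le s,\quad q_k(\mathbf x)\le0. \tag{P}
$$

For a rectangle $B\subseteq B_0$, the relaxation $\mathbf R(B)$ is obtained by restricting $\mathbf x$ to $B$ and replacing $p_i,q_k$ with functions $\hat p_i^B,\hat q_k^B$ having the following properties.

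**Property 1.** They are convex on $B$.

**Property 2.** They satisfy $\hat p_i^B\le p_i$ and $\hat q_k^B\le q_k$ on $B$.

**Property 3.** For every $\mathbf x\in B_0$ and $\epsilon>0$, all gaps $p_i-\hat p_i^B$ and $q_k-\hat q_k^B$ are at most $\epsilon$ on $B$ whenever $B$ contains $\mathbf x$ and has sufficiently small diameter.

These are the requirements of [7, Section 2], the third expressing that the gaps vanish as the rectangle shrinks to a point.

The best choice compatible with Properties 1 and 2 is the *convex envelope*. For a bounded function $u$ on an interval or rectangle, this is the supremum $\phi(u)$ of all convex underestimators of $u$. A supremum of convex functions is convex, so $\phi(u)$ is the largest convex underestimator. On a compact interval, the *chord* $\operatorname{ch}(u)$ is the affine function agreeing with $u$ at both end points.

## 3. Products of Univariate Functions

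Let $f$ and $g$ be bounded functions on compact intervals $X$ and $Y$, with infima $f^L,g^L$ and suprema $f^U,g^U$. Define

$$
m_{f,g}(x,y)=\phi(g^Lf)(x)+\phi(f^Lg)(y)-f^Lg^L .
$$

Since $(-f)^L=-f^U$ and $(-g)^L=-g^U$, changing the sign of both factors turns every $L$ in this formula into $U$ and leaves the product $fg$ unchanged. The bound of [7] is therefore

$$
l=\max\{m_{f,g},\ m_{-f,-g}\}.
$$

Its validity is recorded first, by the usual argument [7], [8].

**THEOREM 1.** *For bounded $f,g$, the function $l$ is a convex underestimator of $fg$ on $X\times Y$.*

**Proof:** The function $m_{f,g}$ is a sum of convex functions, and

$$
m_{f,g}\ \le\ g^Lf+f^Lg-f^Lg^L\ =\ fg-(f-f^L)(g-g^L)\ \le\ fg. \tag{1}
$$

The same applies to $(-f,-g)$, and a maximum of convex underestimators is again one. ■

The main theorem can now be stated.

**THEOREM 2.** *Suppose that*

*(i) the end points $a,a'$ of $X$ and $b,b'$ of $Y$ can be labeled so that*
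$$f(a)=f^L,\quad f(a')=f^U,\quad g(b)=g^L,\quad g(b')=g^U;$$

*(ii) each of $g^Lf,\ g^Uf,\ f^Lg,\ f^Ug$ lies on or above its chord.*

*Then $l=\phi(fg)$ on $X\times Y$. In particular, this holds when $f,g$ are monotone and the four functions in (ii) are concave, which is Theorem 2 of [7].*

**Proof:** By Theorem 1 it suffices to show $c\le l$ for every convex $c\le fg$. Fix a point and write

$$
x=(1-\alpha)a+\alpha a',\qquad y=(1-\beta)b+\beta b',\qquad \alpha,\beta\in[0,1].
$$

Passing to $(-f,-g)$ preserves $fg$, $l$ and the hypotheses, and replaces $(\alpha,\beta)$ with $(1-\alpha,1-\beta)$. We may therefore assume $\alpha+\beta\le1$. Then $(x,y)$ is the average of $(a,b)$, $(a',b)$, $(a,b')$ with weights $1-\alpha-\beta$, $\alpha$, $\beta$, so

$$
\begin{aligned}
c(x,y)&\le(1-\alpha-\beta)f^Lg^L+\alpha f^Ug^L+\beta f^Lg^U\\
&=g^L\big[(1-\alpha)f^L+\alpha f^U\big]+f^L\big[(1-\beta)g^L+\beta g^U\big]-f^Lg^L\\
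&=\operatorname{ch}(g^Lf)(x)+\operatorname{ch}(f^Lg)(y)-f^Lg^L .
\end{aligned}\tag{2}
$$

By (ii) each chord is a convex underestimator, so it is at most the corresponding envelope. Hence $c(x,y)\le m_{f,g}(x,y)\le l(x,y)$. ■

### 3.1. Necessity of the Chord Condition

The proof of the main theorem is complete, and this subsection only examines its hypotheses. They are strictly weaker than those of [7]. On $X=Y=[0,1]$, take

$$
f(x)=x+x(1-x)\left(x-\tfrac12\right)^2,\qquad g(y)=y.
$$

Here $x\le f(x)\le1$, so Theorem 2 applies and gives $\phi(fg)=\max\{0,x+y-1\}$. Yet $f$ is not concave, because it meets its chord at $x=\frac12$ without coinciding with it.

For continuous, strictly monotone factors, no further weakening is possible.

**THEOREM 3.** *Let $f,g$ be continuous and strictly monotone on compact intervals of positive length. Then $l=\phi(fg)$ if and only if condition (ii) of Theorem 2 holds.*

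**Proof:** Sufficiency is Theorem 2, whose coordinates $(\alpha,\beta)$ are kept. For necessity, recall that the convex hull of a compact subset of $\mathbb R^3$ is compact [12, Theorem 17.2]. Apply this to the graph of $fg$. The lower boundary of its hull is a convex underestimator of $fg$, and it dominates every other one by Jensen's inequality. Thus every point $z=(x,y)$ is a finite convex combination $\sum\lambda_i z_i$ of points $z_i=(x_i,y_i)$ with

$$
\lambda_i>0,\qquad \phi(fg)(z)=\sum\lambda_i f(x_i)g(y_i).
$$

Convexity of $m_{f,g}$ and (1) give

$$
m_{f,g}(z)\le\phi(fg)(z)-\sum\lambda_i\big(f(x_i)-f^L\big)\big(g(y_i)-g^L\big).
$$

Suppose that $m_{f,g}(z)=\phi(fg)(z)$. By strict monotonicity each $z_i$ has $\alpha_i=0$ or $\beta_i=0$, and hence $\alpha+\beta\le1$. If moreover $\alpha+\beta=1$, each $z_i$ must be $(a',b)$ or $(a,b')$, so that

$$
m_{f,g}(z)=\alpha f^Ug^L+\beta f^Lg^U. \tag{3}
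$$

By symmetry, $m_{-f,-g}$ can equal $\phi(fg)$ only where $\alpha+\beta\ge1$.

Now let $l=\phi(fg)$. Then $m_{f,g}=\phi(fg)$ wherever $\alpha+\beta<1$. Finite convex functions are continuous at interior points, so this equality, and with it (3), holds when $\alpha+\beta=1$ and $0<\alpha<1$. By the identities in (2), equation (3) reads

$$
\phi(g^Lf)(x)+\phi(f^Lg)(y)=\operatorname{ch}(g^Lf)(x)+\operatorname{ch}(f^Lg)(y).
$$

An envelope never exceeds the chord, so the terms agree separately. Every interior $x$ and every interior $y$ occurs on this diagonal. Therefore $g^Lf$ and $f^Lg$ lie on or above their chords, and the sign symmetry gives the same for $g^Uf$ and $f^Ug$. ■

## 4. Locating All Solutions

### 4.1. Description

The procedure of [7] discards a rectangle when its relaxation excludes a solution, and keeps bisecting the others until they are small. The bound $l$ is suitable for this purpose for any continuous factors. Indeed, (1) and $\phi(u)\ge\inf u$ give

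$$
0\le fg-l\le (f^U-f^L)(g^U-g^L)+|g^L|(f^U-f^L)+|f^L|(g^U-g^L),
$$

and the right side tends to zero as the rectangle shrinks to a point.

In [7], convergence is deduced from the theory of consistent bounding and bound improving selection [5, Theorem IV.3]. That theory can be bypassed by the classical nested rectangle argument. Direct termination and completeness proofs are familiar in interval and branch-and-prune methods [10], [15], and no novelty is claimed for the idea.

### 4.2. Algorithmic Steps

**STEP 0 – Initialization.** Choose $\epsilon_r>0$ and $\epsilon_f>\eta\ge0$. Start a list containing $B_0$.

**STEP 1 – Selection.** Stop if the list is empty. Otherwise remove any rectangle $B$ from it.

**STEP 2 – Bounding.** If $\mathbf R(B)$ has no feasible point with $s\le\eta$, discard $B$ and go to Step 1. Otherwise choose such a point $(\mathbf x_B,s_B)$.

**STEP 3 – Acceptance or Bisection.** If $\operatorname{diam}B\le\epsilon_r$ and $\mathbf x_B$ is an $\epsilon_f$-solution, accept $B$. Otherwise halve a longest side of $B$ and put both halves on the list. Go to Step 1.

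Up to bookkeeping, the procedure of [7] is the case $\eta=0$ with the smallest lower bound selected first. Since $s\ge0$, its rule of retaining rectangles with a "negative" bound is read as "not positive". A positive $\eta$ also retains the nearly optimal points of **(P)** with $s\le\eta$.

**THEOREM 4.** *Assume Properties 2 and 3, and that Step 2 is performed exactly. For every selection rule:*

*(i) The procedure stops after finitely many steps.*

*(ii) The accepted rectangles have disjoint interiors and diameters at most $\epsilon_r$, and each contains an $\epsilon_f$-solution. They cover every $\mathbf x$ for which $(\mathbf x,\eta)$ is feasible in* **(P)**, *and hence every solution of* **(S)**.

*(iii) Suppose also that the constraint functions are continuous and $C$ is closed. If $U$ is an open set containing all solutions, then every accepted rectangle lies in $U$ once $\epsilon_r,\epsilon_f$ are small enough.*

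**Proof:** (i) If a rectangle has infinitely many descendants, so does one of its halves. An infinite run therefore yields a nested sequence of bisected rectangles, and these share a point. Their diameters tend to zero, since each bisection multiplies the squared diameter by at most $1-\frac{3}{4N}$. By Property 3, some member $B$ has diameter at most $\epsilon_r$ and all gaps at most $\epsilon_f-\eta$. The relaxed functions are at most $\eta$ at $\mathbf x_B$, so the original ones are at most $\epsilon_f$ there. Thus $B$ was accepted rather than bisected, a contradiction.

(ii) By Property 2, a rectangle containing such an $\mathbf x$ is never discarded. The remaining assertions follow from Step 3.

(iii) Otherwise, as the tolerances tend to zero, there are points of the compact set $B_0\setminus U$ within $\epsilon_r$ of an $\epsilon_f$-solution. A limit point of these is a solution outside $U$, which is impossible. ■

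Taking $U=\emptyset$ in (iii) shows that an inconsistent system is recognized as such at sufficiently small tolerances. If rectangles are accepted on size alone, the search tree only becomes smaller, so termination and coverage persist. Property 1 serves only to make Step 2 a convex problem.

## 5. Summary and Conclusions

The envelope theorem of [7] follows from one sign change and one three-point convexity inequality. The argument requires only that the factors take their extreme values at opposite end points and that the edge restrictions lie on or above their chords. For continuous, strictly monotone factors, the chord condition characterizes exactness of the bound. Finite localization of all solutions follows, for any selection rule, from valid relaxations that tighten on small rectangles and are solved exactly.

## Appendix A. Convexity and Concavity of Generalized Monomials

Theorem 7 of [7] is proved there from the signs of all coefficients of the characteristic polynomial of the Hessian; see [3] for an extension to other products. The textbook treatment of the geometric mean uses the Hessian quadratic form and the Cauchy–Schwarz inequality [2, Section 3.1.5]. The same form is used below. After one exponent is added, it becomes the negative of a variance with signed weights, and both cases follow from the classical invariance of a variance under translation. The two sign patterns are those of the weighted arithmetic–geometric mean inequality [6] and its well-known reversal.

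**THEOREM 5.** *Let $f(\mathbf x)=\prod_{i=1}^N x_i^{d_i}$ on $(0,\infty)^N$, with real exponents, and put $d_0=1-\sum_{i=1}^N d_i$. Then*

*(a) $f$ is convex if and only if exactly one of $d_0,\dots,d_N$ is positive;*

*(b) $f$ is concave if and only if none of $d_0,\dots,d_N$ is negative.*

**Proof:** For $\mathbf u\in\mathbb R^{N+1}$, set

$$
\bar u=\sum_{i=0}^N d_iu_i,\qquad Q(\mathbf u)=\bar u^2-\sum_{i=0}^N d_iu_i^2 .
$$

The second derivative of $f$ at $\mathbf x$ in direction $\mathbf v$ is $f(\mathbf x)Q(0,v_1/x_1,\dots,v_N/x_N)$. Because $\sum_{i=0}^N d_i=1$, adding one constant to all the $u_i$ leaves $Q$ unchanged. Hence $f$ is convex exactly when $Q\ge0$ on $\mathbb R^{N+1}$, and concave exactly when $Q\le0$ there.

(a) At least one $d_j$ is positive. If it is the only one, translate so that $u_j=0$, which makes every term of $Q$ nonnegative. If $d_j,d_k>0$ with $j\ne k$, then the coordinate vectors give $Q(\mathbf e_j/d_j-\mathbf e_k/d_k)=-1/d_j-1/d_k<0$.

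(b) If no $d_i$ is negative, translate so that $\bar u=0$, which gives $Q\le0$. If $d_k<0$, then $Q(\mathbf e_k)=d_k^2-d_k>0$. ■

In (a), the cases $j=0$ and $j\ge1$ are the two convexity conditions of [7, Theorem 7], and (b) is its concavity condition. By continuity, the conclusions extend to points with $x_i=0$ for those $i$ with $d_i\ge0$, with the convention $0^0=1$.
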